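# Matchgate quantum Gaussian processes without Weingarten calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian-process priors for quantum learning rest on limit theorems for random circuits. Jäger *et al.* recently proved such a theorem for matchgate circuits, using the Brauer algebra and asymptotic Weingarten calculus. Here we give a short proof that uses no representation theory. A moment of fixed order is a weighted sum, of bounded total weight, of averages over boundedly many columns of a random rotation. The law of large numbers lets us replace those columns by independent Gaussian vectors. The argument also shows that two hypotheses of the original theorem, on the Weingarten corrections and on the odd moments, are superfluous. Finally, it gives a necessary and sufficient criterion that can be checked one state at a time.

## I. Introduction

Bayesian learning from a quantum system begins with a prior over the unknown evolution. If this prior makes the measured expectation values a Gaussian process (GP), inference reduces to linear algebra with a known kernel. Such limits were established for Haar-random unitary, orthogonal and symplectic circuits in Refs. [2, 3]. Jäger *et al.* [1] then treated matchgate circuits, whose kernel can be estimated efficiently even though the circuit acts on every qubit.

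Their proof, the only one we know, writes each moment in terms of a projector onto the commutant of $\mathbb{SO}(2n)$. It identifies that commutant with a Brauer algebra [4] and inserts the asymptotic Weingarten expansion [2, 5]. The unwanted terms are assumed to be small, and this assumption and the odd moments are then examined family by family. Related results also rely on representation theory. The full matchgate commutant was determined in Ref. [6]. Closest to our argument are the comparisons of Haar and Gaussian moments by Guo [7, Lemma 2.6] in degree two and by Cacciatori *et al.* [8, Theorem 4.4] in any fixed degree. Both are proved with the Weingarten formula.

In this work we obtain the required comparison from sign flips, the Cauchy–Schwarz inequality and the law of large numbers. The Gaussian behavior of a few entries of a random rotation goes back to Borel [9]. Coupling the two ensembles by orthogonalizing a Gaussian matrix is also well known [10–12]. Our observation is that a fixed number of columns suffices, even when the observable and the states involve all the modes. Once the matrix is Gaussian, our estimates are those behind the fourth moment theorems of Nualart and Peccati [13] and Peccati and Tudor [14]; see Ref. [15] for a proof by moments. We prove these estimates in full.

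## II. Results

### A. Gaussian processes

Let $X_1,\dots,X_N$ be real random variables, and let $\kappa$ be a positive semidefinite $N\times N$ matrix with positive diagonal. Both depend on $n$, while $N$ is fixed. Since the variances change with $n$, we standardize:

$$
\xi_i=\frac{X_i}{\sqrt{\kappa_{ii}}},\qquad c_{ij}=\frac{\kappa_{ij}}{\sqrt{\kappa_{ii}\kappa_{jj}}},\qquad \gamma\sim\mathcal N(0,c).
$$

The $X_i$ *form a GP* with mean zero and kernel $\kappa$ in the large-$n$ limit if $\mathbb E\varphi(\xi)-\mathbb E\varphi(\gamma)\to0$ for every bounded continuous $\varphi$. An infinite family forms a GP if each of its finite subfamilies does.

We use two textbook facts. The first is Isserlis's formula [16]. For any centered Gaussian vector with covariance $c$, and any $\mathbf i=(i_1,\dots,i_k)$,

$$
\mathbb E[\gamma_{i_1}\cdots\gamma_{i_k}]=\sum_{\tau}\prod_{\{j,l\}\in\tau}c_{i_ji_l}=:S_{\rm pair}(\mathbf i), \tag{1}
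$$

where $\tau$ runs over the pairings of $[k]=\{1,\dots,k\}$. The sum is empty for odd $k$.

The second is the method of moments [17, Secs. 25, 29, 30]. If each moment of $\xi$ is bounded in $n$, then the $X_i$ form a GP if and only if $\mathbb E[\xi_{i_1}\cdots\xi_{i_k}]-S_{\rm pair}(\mathbf i)\to0$ for all $k$ and $\mathbf i$. This is usually stated for convergent $c$. The general case follows by passing to subsequences, because $|c_{ij}|\le1$.

### B. Matchgate stochastic processes

We adopt the setting and the tensor formulation of Ref. [1]. Let $D=2n$, and let $C_1,\dots,C_D$ be the Majorana operators on $n$ qubits. A Haar-random matchgate unitary $U$ satisfies $U^\dagger C_\mu U=\sum_\nu Q_{\mu\nu}C_\nu$, with $Q$ Haar-random in $\mathbb{SO}(D)$.

Fix $m\geq1$, independent of $n$ as in the proof in Ref. [1]. Let $\mathcal B_m$ be the span of the products of $m$ distinct Majoranas. We write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the Hilbert–Schmidt inner product and norm of the projections onto $\mathcal B_m$. For an observable $O$ and states $\rho_1,\dots,\rho_N$, set

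$$
X_i=\operatorname{Tr}[U\rho_iU^\dagger O],\qquad \kappa_{ij}=\frac{m!}{(2n)^m}\,\|O\|_m^2\,\langle\rho_i,\rho_j\rangle_m. \tag{2}
$$

From now on, "GP" refers to mean zero and this kernel. The following is assumed throughout.

**Condition 1.** The observable $O$ is a nonzero element of $\mathcal B_m$.

A state with $\|\rho_i\|_m=0$ has $X_i=0$ and $\kappa_{ii}=0$, so we omit such states.

To a Hermitian operator $H$ we associate the real antisymmetric tensor with $m$ legs

$$
T(H)_{\nu_1\dots\nu_m}=\frac{(-\mathrm i)^{m(m-1)/2}}{\sqrt{2^n\,m!}}\operatorname{Tr}\big[C_{[\nu_1}\cdots C_{\nu_m]}H\big].
$$

The brackets denote the antisymmetrized product, which is the ordinary product for distinct indices and zero otherwise. Tensors carry the Euclidean inner product and norm. Orthogonality of Majorana products gives $\langle T(H),T(H')\rangle=\langle H,H'\rangle_m$, and multilinearity gives $T(UHU^\dagger)=Q^{\otimes m}T(H)$. In terms of the unit tensors $A=T(O)/\|O\|_m$ and $B_i=T(\rho_i)/\|\rho_i\|_m$, we therefore have

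$$
\xi_i=\frac1{\sqrt{m!}}\big\langle A,(\sqrt D\,Q)^{\otimes m}B_i\big\rangle,\qquad c_{ij}=\langle B_i,B_j\rangle. \tag{3}
$$

### C. Provable matchgate Gaussian processes

Given $\mathbf i=(i_1,\dots,i_k)$, put

$$
a=A^{\otimes k},\qquad b=B_{i_1}\otimes\cdots\otimes B_{i_k}.
$$

Let $\sigma$ be a pairing of the $mk$ legs. We write $\nu\sim\sigma$ if the multi-index $\nu$ is constant on each pair of $\sigma$, and set $\operatorname{contr}_\sigma(a)=\sum_{\nu\sim\sigma}a_\nu$. The pairing is *pairwise* if each of the $k$ factors has all its legs joined to a single other factor. Define

$$
S_{\neg\rm pair}(\mathbf i)=\sum_{\sigma\text{ not pairwise}}\operatorname{contr}_\sigma(a)\operatorname{contr}_\sigma(b),\qquad
S_{\rm mix}(\mathbf i)=\sum_{\sigma,\pi}w_{\sigma,\pi}\operatorname{contr}_\sigma(a)\operatorname{contr}_\pi(b).
$$

The numbers $w_{\sigma,\pi}\in\mathcal O(1/n)$ are the Weingarten corrections of Ref. [1]. We include them only to state the original hypothesis.

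**Condition 2** (Gaussian pairings dominate [1]). For every even $k\ge4$ and every $\mathbf i$, both $S_{\neg\rm pair}/S_{\rm pair}$ and $S_{\rm mix}/S_{\rm pair}$ tend to zero.

Our three sums are those of Ref. [1] divided by $\|O\|_m^k\prod_j\|\rho_{i_j}\|_m$, so the ratios are the same. That reference contracts $a$ with $\sigma^\top$ in $S_{\neg\rm pair}$. Transposition exchanges the two halves of the legs, which leaves $A^{\otimes k}$ unchanged for even $k$.

**Theorem 1** (Gaussian process). *Fix $m\ge1$.*

*(i) Under Conditions 1 and 2, the $X_i$ form a GP with mean zero and kernel (2) if and only if all odd moments of $\xi$ vanish in the large-$n$ limit.*

*(ii) There are observables $O\in\mathcal B_m$ for which the $X_i$ form this GP for every set of states.*

Part (i) is the formal theorem in the Supplemental Information of Ref. [1]. Part (ii) contains the existence statement in its main text, with no restriction on the states.

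One further estimate gives an exact criterion. For a unit tensor $T$ with $m$ legs and $0<r<m$, let $F$ be its *flattening*: the matrix with rows indexed by the first $r$ legs and columns by the others. Define

$$
\mathcal P_r(T)=\operatorname{Tr}[(FF^\top)^2]\in(0,1],\qquad \varepsilon_i=\max_{0<r<m}\mathcal P_r(A)\,\mathcal P_r(B_i),
$$

with $\varepsilon_i=0$ if $m=1$. If $T$ is viewed as a pure state of $m$ parties, $\mathcal P_r(T)$ is the purity of an $r$-party marginal.

**Theorem 2** (Criterion). *Under Condition 1, the following are equivalent:*

*(a) The $X_i$ form a GP.*

*(b) $S_{\neg\rm pair}(i,i,i,i)\to0$ for each $i$.*

*(c) $\varepsilon_i\to0$ for each $i$.*

*When they hold, all odd moments of $\xi$ tend to zero.*

Since $S_{\rm pair}(i,i,i,i)=3$, statement (b) is a small part of Condition 2. The rest of that condition, and the assumption on odd moments, can therefore be dropped. Table I lists some consequences.

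| $m$ | Observable in $\mathcal B_m$ | States | Outcome |
|---|---|---|---|
| any | sum of disjoint products, Eq. (8) | arbitrary | GP |
| $1$ | arbitrary | arbitrary | GP |
| $2$ | arbitrary | pure Gaussian or extent states | GP |
| $4$ | Pauli | pure Gaussian | no GP |
| any | i.i.d. $\mathcal N(0,1)$ coefficients | arbitrary | GP, in probability |
| even | arbitrary | Haar-random of fixed parity | GP, in probability |

**Table I. Families decided by Theorem 2.** The first row is proved in the Methods and the others in the Supplemental Information. Ref. [1] assumed a lower bound on the overlaps for datasets of Gaussian states in $\mathcal B_2$. For random states in $\mathcal B_4$ it gave numerical evidence.

## III. Discussion

Our proof shares the tensor formulation and the method of moments with Ref. [1]. The commutant of $\mathbb{SO}(2n)$, the Brauer algebra and the Weingarten expansion are all replaced by Lemma 2, whose only limiting step is the law of large numbers for a matrix of fixed size. The sum $S_{\rm mix}$ never arises. A single bound, Lemma 4, handles odd and even moments together, so there are no cases according to $m$ modulo $4$.

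The argument does not give the exact finite-$n$ moments that Weingarten calculus provides. Like Ref. [1], it covers fixed $m$ and fixed $2n-m$, and it leaves the intermediate modules untreated.

## IV. Methods

Sections A–C contain the complete proof of Theorem 1, and Section D proves Theorem 2. We fix $k$ and $\mathbf i$, put $p=mk$, and let $K$ be the number of pairings of $p$ objects. Neither $p$ nor $K$ depends on $n$.

### A. Replacing the rotation by a Gaussian matrix

Call a tensor *hollow* if it vanishes whenever two of its indices coincide. Antisymmetric tensors are hollow. We begin with a standard form of the Cauchy–Schwarz inequality.

**Lemma 1** (Contractions). *For hollow tensors $T_1,\dots,T_k$ and any pairing $\sigma$ of their legs,*

$$
|\operatorname{contr}_\sigma(T_1\otimes\cdots\otimes T_k)|\le\|T_1\|\cdots\|T_k\|.
$$

*The factor $\|T_1\|\|T_2\|$ may be replaced by $\|T_{12}\|$, where $T_{12}$ is obtained from $T_1\otimes T_2$ by contracting the pairs of $\sigma$ that join these two tensors.*

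*Proof.* If $\sigma$ joins two legs of one tensor, the contraction is zero. Otherwise, replace $T_1$ and $T_2$ by $T_{12}$. After reshaping, $T_{12}$ is a matrix product, so $\|T_{12}\|\le\|T_1\|\|T_2\|$. In the new network there is still no tensor joined to itself. Repeat until only a scalar remains. ∎

Let $G$ be a $D\times D$ matrix of independent standard Gaussians, independent of $Q$. Isserlis's formula gives

$$
\mathbb E[G_{\mu_1\nu_1}\cdots G_{\mu_p\nu_p}]=\#\{\sigma:\ \mu\sim\sigma\text{ and }\nu\sim\sigma\}. \tag{4}
$$

**Lemma 2** (Gaussian replacement). *Uniformly in the unit antisymmetric tensors $A,B_1,\dots,B_N$,*

$$
\mathbb E\big\langle a,(\sqrt D\,Q)^{\otimes p}b\big\rangle-\mathbb E\big\langle a,G^{\otimes p}b\big\rangle\longrightarrow0.
$$

*Proof.* Assume $D>p$. Let $q_j$ and $g_j$ denote the columns of $Q$ and $G$. For $\nu\in[D]^p$, put

$$
u_\nu=D^{p/2}\,\mathbb E\langle a,q_{\nu_1}\otimes\cdots\otimes q_{\nu_p}\rangle,\qquad
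v_\nu=\mathbb E\langle a,g_{\nu_1}\otimes\cdots\otimes g_{\nu_p}\rangle.
$$

The difference to be estimated is $\sum_\nu b_\nu(u_\nu-v_\nu)$.

*Step 1: only $p$ columns matter.* Permuting the columns of $G$, or changing their signs, preserves its law. These operations also preserve the joint law of any $p$ columns of $Q$, since an unused column can be negated to restore the determinant. Hence $u_\nu=v_\nu=0$ if some value occurs an odd number of times in $\nu$. Every other $\nu$ satisfies $\nu\sim\sigma$ for at least one pairing $\sigma$. It can also be relabeled to lie in $[p]^p$ without changing $u_\nu$ or $v_\nu$. Therefore

$$
\Big|\sum_\nu b_\nu(u_\nu-v_\nu)\Big|\le\Big(\sum_\sigma\sum_{\nu\sim\sigma}|b_\nu|\Big)\max_{\nu\in[p]^p}|u_\nu-v_\nu|\le K\max_{\nu\in[p]^p}|u_\nu-v_\nu|. \tag{5}
$$

The last inequality is Lemma 1, applied to the entrywise absolute values of the $B_{i_j}$. These are again hollow unit tensors.

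*Step 2: $p$ columns are nearly Gaussian.* Let $Q_p$ and $G_p$ consist of the first $p$ columns of $Q$ and $G$. Take the polar decomposition

$$
G_p=\sqrt D\,WR,\qquad R=(G_p^\top G_p/D)^{1/2},
$$

where $W$ has orthonormal columns. As $p<D$, the matrix $W$ extends to an element of $\mathbb{SO}(D)$. So, conditionally on $G$, the matrix $QW$ has the law of $Q_p$. Also, $QG_p$ has the law of $G_p$. It follows that $G_p$ has the law of $\sqrt D\,Q_pR$, where $Q_p$ and $R$ are independent. Regard $u$ and $v$ as vectors indexed by $[p]^p$. Expanding the tensor products gives

$$
v=Mu,\qquad M=\mathbb E[R^{\otimes p}].
$$

The size of $M$ does not depend on $n$. The matrix $R^2$ is the empirical second-moment matrix of $D$ independent standard Gaussian vectors in $\mathbb R^p$. By the law of large numbers, $R\to\mathbb 1$ in probability. Moreover, $\|R\|^2$ is an average of $D$ chi-squared variables with $p$ degrees of freedom, so each of its moments is bounded in $D$ by Jensen's inequality. Thus $M\to\mathbb 1$.

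Finally, Eq. (4) gives $v_\nu=\sum_{\sigma:\,\nu\sim\sigma}\operatorname{contr}_\sigma(a)$, so $|v_\nu|\le K$ by Lemma 1. Hence $u-v=(M^{-1}-\mathbb 1)v\to0$ uniformly, and Eq. (5) completes the proof. ∎

### B. The moments and their limit

**Lemma 3** (Moments). *For every $k$, even or odd,*

$$
\mathbb E[\xi_{i_1}\cdots\xi_{i_k}]=S_{\rm pair}(\mathbf i)+(m!)^{-k/2}S_{\neg\rm pair}(\mathbf i)+o(1). \tag{6}
$$

*Consequently, the $X_i$ form a GP if and only if $S_{\neg\rm pair}(\mathbf i)\to0$ for all $k$ and $\mathbf i$.*

*Proof.* By Eq. (3), Lemma 2 and Eq. (4),

$$
\mathbb E[\xi_{i_1}\cdots\xi_{i_k}]=(m!)^{-k/2}\sum_\sigma\operatorname{contr}_\sigma(a)\operatorname{contr}_\sigma(b)+o(1).
$$

A pairwise $\sigma$ consists of a pairing $\tau$ of the $k$ factors and, for each pair of factors, one of $m!$ bijections between their legs. The sign of each bijection appears in both contractions and cancels. The term is therefore $\prod_{\{j,l\}\in\tau}c_{i_ji_l}$, and each $\tau$ occurs $(m!)^{k/2}$ times. This proves Eq. (6). By Lemma 1 each moment is bounded in $n$, so the method of moments gives the second claim. ∎

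*Proof of Theorem 1(i).* Since $S_{\rm pair}$ is bounded, Condition 2 gives $S_{\neg\rm pair}\to0$ for even $k\ge4$. For $k=2$, a non-pairwise $\sigma$ joins a tensor to itself, so $S_{\neg\rm pair}=0$. By Lemma 3, a GP forms if and only if $S_{\neg\rm pair}\to0$ for all odd $k$. For these $k$ we have $S_{\rm pair}=0$, so by Eq. (6) this says exactly that the odd moments tend to zero. ∎

### C. Observables that always give Gaussian processes

Merge $A$ and $B_i$ into one tensor with $m$ legs of dimension $D^2$:

$$
(f_i)_{(\mu_1,\nu_1)\dots(\mu_m,\nu_m)}=A_{\mu_1\dots\mu_m}\,(B_i)_{\nu_1\dots\nu_m}.
$$

This is a hollow unit tensor. It is symmetric, because the two antisymmetry signs cancel. By construction,

$$
\operatorname{contr}_\sigma(a)\operatorname{contr}_\sigma(b)=\operatorname{contr}_\sigma(f_{i_1}\otimes\cdots\otimes f_{i_k}).
$$

For a given $r$, the flattening $F_i$ of $f_i$ is the Kronecker product of the flattenings of $A$ and $B_i$. Hence

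$$
\|F_iF_i^\top\|^2=\mathcal P_r(A)\,\mathcal P_r(B_i)\le\varepsilon_i. \tag{7}
$$

**Lemma 4** (Upper bound). *For all $k$ and $\mathbf i$, we have $|S_{\neg\rm pair}(\mathbf i)|\le K\max_i\sqrt{\varepsilon_i}$.*

*Proof.* Pairings that join a factor to itself contribute zero. Any other non-pairwise $\sigma$ joins some two factors $f_i$ and $f_j$ by exactly $r$ pairs, with $0<r<m$. By symmetry, contracting these pairs gives $F_i^\top F_j$. By Cauchy–Schwarz and Eq. (7),

$$
\|F_i^\top F_j\|^2=\operatorname{Tr}[F_iF_i^\top F_jF_j^\top]\le\sqrt{\varepsilon_i\varepsilon_j}.
$$

The second part of Lemma 1 now bounds this term by $\max_i\sqrt{\varepsilon_i}$. There are at most $K$ terms. ∎

*Proof of Theorem 1(ii).* We use the observables proposed in Ref. [1]. For a set $V=\{\nu_1<\dots<\nu_m\}$, let $P_V=(-\mathrm i)^{m(m-1)/2}C_{\nu_1}\cdots C_{\nu_m}$. Choose $L=\lfloor 2n/m\rfloor$ disjoint sets $V_1,\dots,V_L$ of size $m$, and put

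$$
O=\sum_{j=1}^L\omega_jP_{V_j}, \tag{8}
$$

with real weights whose moduli lie between two positive constants.

For $0<r<m$, different summands occupy disjoint rows and disjoint columns of the flattening of $A$. The $j$th block has squared norm $\omega_j^2/\sum_l\omega_l^2$. Therefore

$$
\mathcal P_r(A)\le\frac{\sum_j\omega_j^4}{\big(\sum_j\omega_j^2\big)^2}\in\mathcal O(1/n).
$$

Since $\mathcal P_r(B_i)\le1$, we get $\varepsilon_i\to0$ for any states. Lemmas 4 and 3 give the GP. States with a nonzero kernel exist, for example $(\mathbb 1+P_V)/2^n$. ∎

### D. The fourth moment suffices

The next estimate is the positivity argument of Ref. [13], written for pairings.

**Lemma 5** (Lower bound). *For each $i$, we have $S_{\neg\rm pair}(i,i,i,i)\ge\varepsilon_i$.*

*Proof.* Number the four copies of $f_i$, and discard pairings that join a copy to itself. Sort the others by the number $s$ of pairs joining copies 1 and 2. The remaining $\ell=2(m-s)$ legs of these two copies go to copies 3 and 4, which are therefore also joined by $s$ pairs.

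If $s=m$, the pairing is pairwise and does not enter the sum.

If $0<s<m$, every pairing in the class is non-pairwise. Let $h$ be the tensor with $\ell$ legs obtained by contracting $s$ pairs between two copies of $f_i$. By symmetry, the choice of the contracted legs is immaterial. The sum over the class is thus a positive multiple of

$$
\sum_\pi\langle h,\pi h\rangle=\frac1{\ell!}\Big\|\sum_\pi\pi h\Big\|^2\ge0,
$$

where $\pi$ runs over the permutations of the $\ell$ legs.

If $s=0$, a non-pairwise pairing joins copies 1 and 3 by $r$ pairs, for some $0<r<m$. It then joins 2 and 4 by $r$ pairs, and joins both 1 and 4, and 2 and 3, by $m-r$ pairs. Its value is $\operatorname{Tr}[(F_iF_i^\top)^2]=\mathcal P_r(A)\mathcal P_r(B_i)\geq 0$. Every such $r$ occurs, so this class contributes at least $\varepsilon_i$. ∎

*Proof of Theorem 2.* Lemma 3 gives (a)⇒(b), Lemma 5 gives (b)⇒(c), and Lemmas 4 and 3 give (c)⇒(a). The claim about odd moments follows from Eq. (6) and Lemma 4. ∎

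---

# Supplemental Information

Here we record some extensions and verify the remaining rows of Table I. None of this is used in the proofs of Theorems 1 and 2.

## A. General implications

**Complementary modules.** The map $H\mapsto\mathrm i^mZ^{\otimes n}H$ is an isometry from $\mathcal B_{2n-m}$ onto $\mathcal B_m$. It preserves Hermiticity and commutes with conjugation by $U$. Our proofs never use the positivity or the trace of the states. As in Ref. [1], the theorems therefore transfer to $O\in\mathcal B_{2n-m}$, with prefactor $m!/(2n)^m$ and with norms and overlaps taken in $\mathcal B_{2n-m}$.

**Bogoliubov transformations.** The proof of Lemma 2, and hence of both theorems, applies unchanged when $Q$ is Haar-random in $\mathbb O(2n)$.

**Necessity of Condition 2.** For a single state and even $k$, we have $S_{\rm pair}=(k-1)!!$, and Lemma 1 gives $S_{\rm mix}\in\mathcal O(1/n)$. By Lemma 3, a GP then forces both Condition 2 and vanishing odd moments. This is the no-go theorem of Ref. [1] for one state. For several states $S_{\rm pair}$ can be zero, so the ratios in Condition 2 need not be defined. Theorem 2 supplies the converse in that case.

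## B. Examples and special families

### 1. The modules $\mathcal B_1$ and $\mathcal B_2$

For $m=1$ we have $\varepsilon_i=0$, so a GP always forms.

**Proposition S1.** *Let $O\in\mathcal B_2$. A GP forms if each state is a pure fermionic Gaussian state or an extent state $(\cos\frac\theta4|0000\rangle+\sin\frac\theta4|1111\rangle)^{\otimes n/4}$ with $\cos\frac\theta2\ne0$.*

*Proof.* A product of two distinct Majoranas is either proportional to some $Z_j$ or flips two qubits. In a computational basis state or an extent state, only the $Z_j$ have nonzero expectation values, and these have a common modulus. Thus $\sqrt{2n}\,B_i$ is an orthogonal matrix. This property is preserved by $B_i\mapsto QB_iQ^\top$, so it holds for all pure Gaussian states. Hence $\varepsilon_i\le\mathcal P_1(B_i)=1/(2n)$. ∎

### 2. Pauli observables and Gaussian states in $\mathcal B_4$

**Proposition S2.** *A Pauli observable in $\mathcal B_4$ and a pure Gaussian state do not give a GP.*

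*Proof.* For $r=2$, the flattening of $A$ has rank at most $\binom42=6$. Thus $\mathcal P_2(A)\ge1/6$.

The quantity $\mathcal P_2(B)$ is invariant under $\mathbb O(2n)$, so we may take the state to be $|0\rangle^{\otimes n}$. The entries $B_{2j-1,2j,2l-1,2l}$ with $j\ne l$ are then all equal. Their index permutations account for all $12n(n-1)$ nonzero entries of $B$. Let $F$ be the flattening of $B$ for $r=2$. Let $x$ be the unit vector whose only nonzero entries are $x_{2j-1,2j}=-x_{2j,2j-1}=(2n)^{-1/2}$. Then

$$
|x^\top Fx|=\frac{4n(n-1)}{2n\sqrt{12n(n-1)}}=\sqrt{\frac{n-1}{3n}}.
$$

Hence $\mathcal P_2(B)\ge|x^\top Fx|^4\to1/9$, and statement (c) of Theorem 2 fails. ∎

### 3. Random observables and random fermionic states

**Proposition S3.** *Let $T$ be the normalized tensor of one of the following:*

*(i) an observable $\sum_{|V|=m}x_VP_V$ with independent standard Gaussian coefficients;*

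*(ii) a Haar-random pure state of fixed parity, with $m$ even.*

*Then $\mathcal P_r(T)\to0$ in probability for every $0<r<m$.*

*Proof.* In both cases, $T$ is proportional to an antisymmetric tensor with entries $\pm x_V$ that have two properties. First, $\mathbb Ex_V^2=1$. Second, all mixed fourth moments of the $x_V$ are within some $\eta_n\to0$ of those of independent standard Gaussians.

This is clear in case (i). In case (ii), write the state as $z/\|z\|$, where $z$ is a standard complex Gaussian vector in the parity sector, of dimension $d=2^{n-1}$. Put $x_V=z^\dagger P_Vz/\sqrt d$. The $P_V$ preserve the sector. For $n>m$, their traces over it satisfy $\operatorname{tr}P_V=0$ and $\operatorname{tr}P_VP_{V'}=d\,\delta_{VV'}$. By Isserlis's formula, $\mathbb E\prod_jz^\dagger P_{V_j}z$ is a sum over permutations of products of traces along the cycles. This gives $\mathbb Ex_Vx_{V'}=\delta_{VV'}$. At fourth order, permutations with a fixed point contribute zero, and the three double transpositions give the Gaussian value. The six four-cycles together contribute at most $\eta_n=6/d$.

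Now let $F$ be a flattening of the tensor with entries $\pm x_V$. The expression

$$
\mathbb E\operatorname{Tr}[(FF^\top)^2]=\sum_{\alpha,\alpha',\beta,\beta'}\mathbb E[F_{\alpha\beta}F_{\alpha'\beta}F_{\alpha'\beta'}F_{\alpha\beta'}]
$$

has $D^{2m}$ terms. If all $2m$ indices of a term are distinct, it involves four different sets $V$ and is at most $\eta_n$. The other $\mathcal O(D^{2m-1})$ terms are bounded. The sum is therefore $o(D^{2m})$.

The average of the $x_V^2$ has mean $1$ and variance at most $2/\binom Dm+\eta_n$. Hence $\|F\|^2/D^m\to1$ in probability. Markov's inequality now gives $\mathcal P_r(T)=\operatorname{Tr}[(FF^\top)^2]/\|F\|^4\to0$ in probability. ∎

Suppose the observable, or each of the states, is drawn in this way, independently of $U$. Apply Theorem 2 along subsequences on which the convergence in Proposition S3 is almost sure. It follows that $\mathbb E_U\varphi(\xi)-\mathbb E_\gamma\varphi(\gamma)\to0$ in probability over the draw, for every bounded continuous $\varphi$. This proves the last two rows of Table I.
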